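# Intractability of Optimal Two-Group Path Planning on All Planar and Bounded-Degree Maps of Polynomially Large Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether optimal multi-robot path planning can be made tractable by a good choice of environment. We consider two groups of interchangeable robots on undirected graphs. Fix *any* sequence of planar or bounded-degree maps whose $n$th member has treewidth at least $n$ and size polynomial in $n$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, none of the four standard time and distance objectives can be optimized in polynomial time on these maps, even by a planner tailored to each map. For makespan and maximum distance, it is already hard to decide whether the optimum equals one, which excludes every approximation ratio below 2. If the maps are planar and can be generated in polynomial time, the problems are NP-hard in the usual sense. Moreover, a map with $N$ vertices has polynomially large treewidth whenever a single group can always be rearranged on it in $O(N^{1-\varepsilon})$ steps. In this model, therefore, high throughput forces intractability.

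**Index Terms:** NP-hardness, multi-robot path planning, environment design, planar graphs, treewidth, induced minors.

## I. Introduction

This paper studies optimal multi-robot path planning when the graph is chosen by a designer rather than by an adversary. The designer fixes a map and may preprocess it for an unlimited time. Only then does the adversary place the starts and goals of two groups of robots. We prove that optimal planning remains intractable on every planar or bounded-degree design of polynomially large treewidth. This holds for total time, makespan, total distance and maximum distance.

**Motivation and related work.** Yu [1] proved that all four objectives are NP-hard on planar graphs, and that two groups suffice for the two time objectives. He attributed the difficulty to opposing traffic in shared channels, and recommended engineering the environment, for example with highways and elevated intersections. His reductions build a special map for each formula. They leave open whether a well-designed map escapes the hardness.

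Later work treated particular classes of maps. For labeled robots, hardness is known on grids with holes [3], [5] and, for makespan, on obstacle-free grids [4]. For two groups, Geft proved hardness of the time objectives on grids with holes [6], and of the time objectives and total distance on trees [7]. Yu and LaValle [2] conjectured two-group hardness for both distance objectives. We know of no published proof for maximum distance. For two-group makespan on general graphs, Ma et al. [8] excluded approximation ratios below $4/3$. Tan and Grastien [9] raised this to $3/2$, using instances of makespan two; see the overview in [10]. With one group, makespan and total distance can be optimized in polynomial time [11]. Each of these hardness proofs relies on a map of a specific shape.

Hardness on every graph family of large treewidth is known for constraint satisfaction and graphical models [12]–[14], and we borrow that form of statement. Those proofs copy a value along a path of arbitrary length and ignore unwanted edges at no cost. In path planning, the length of a path affects timing, and unwanted edges are shortcuts that robots may use. Our task is to find gadgets that tolerate both.

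**Contributions.** All results concern two groups on undirected graphs.

1. *Every* graph with an $r\times r$ grid as an induced minor can encode every 3-SAT formula with up to $cr$ clauses, for a constant $c>0$. The formula is satisfiable exactly when one time step suffices, and also exactly when one move per robot suffices (Theorem 1). This lowers the hard makespan from two to one, the least possible value, and raises the ratio $3/2$ to $2$. It also proves the maximum-distance part of the conjecture in [2].
2. If the graph is also planar or of bounded degree, formulas can be encoded in total time and total distance, with a polynomial loss in size (Theorem 2).
3. Hence all four objectives are intractable on every planar or bounded-degree family with treewidth at least $n$ and size $n^{O(1)}$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem 3). For efficiently generated planar families of treewidth $\Theta(n)$, the one-step problem has complexity $2^{\Theta(n)}$ under the Exponential Time Hypothesis (Theorem 4).

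The families covered include square, hexagonal and three-dimensional grids, and street grids with arbitrary polynomially bounded block lengths. They remain covered after any number of two-way overpasses is added, provided that degrees stay bounded and the size stays polynomial.

**Organization.** Section II gives the definitions. Section III treats makespan and maximum distance, and Section IV treats total time and total distance. Section V derives the consequences for environment design.

## II. Two-Group Path Planning on a Given Map: Basic and Optimal Formulations

### A. The two-group path planning problem

A *map* is a connected, simple, undirected graph $G=(V,E)$, and we write $N=|V|$. A *task* specifies disjoint start sets $S_{\rm red},S_{\rm blue}\subseteq V$ and disjoint goal sets $T_{\rm red},T_{\rm blue}\subseteq V$. Each color has as many goals as starts. A robot of the corresponding color stands on each start.

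A *plan* gives each robot a path in discrete time. In each step a robot waits or moves along an edge. Two robots may not occupy the same vertex at the same time. They may not traverse an edge in opposite directions in the same step, which is a *head-on collision*. Eventually each robot rests on a goal of its color. This is the two-group model of [1].

We use the following observation twice.

> **(No swap)** No plan has two robots that each move exactly once, one from $u$ to $v$ and the other from $v$ to $u$.

Indeed, simultaneous moves would collide head-on. Otherwise the earlier move would enter an occupied vertex.

### B. Optimal formulations

Let $t_i$ be the time at which robot $i$ completes its last move, or zero if it never moves. Let $\mathrm{len}_i\le t_i$ be its number of moves. The objectives of [1] are:

| | Min-max | Min-sum |
|---|---|---|
| Time | makespan, $\max_i t_i$ | total time, $\sum_i t_i$ |
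| Distance | maximum distance, $\max_i \mathrm{len}_i$ | total distance, $\sum_i \mathrm{len}_i$ |

The decision problem for an objective asks, given a task and an integer $k$, whether some plan has cost at most $k$.

### C. Maps of large treewidth

A *model* of a graph $F$ as an *induced minor* of $G$ assigns disjoint connected sets $B_v\subseteq V$ to the vertices of $F$. An edge of $G$ must join $B_u$ and $B_v$ if and only if $uv\in E(F)$. We write $\mathrm{tw}(G)$ for treewidth and use two published results.

**Fact 1** ([16]; algorithm in [17, Sec. 7.7]). *A planar map $G$ has a square grid of side $\Omega(\mathrm{tw}(G))$ as an induced minor, and a model can be found in polynomial time.*

The cited algorithm contracts $G$ to a triangulated grid of side $\Omega(\mathrm{tw}(G))$. To obtain the form above, delete the boundary, keep every third row and column, and contract each row–column intersection with its remaining neighbors.

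**Fact 2** (Korhonen [18]). *There is a function $f(r,\Delta)=O(r^{10}+2^{\Delta^5})$ such that every graph of maximum degree at most $\Delta$ and treewidth at least $f(r,\Delta)$ has the $r\times r$ grid as an induced minor.*

## III. Intractability of the Min-Max Formulations

The goal of this section is the following theorem, which assumes neither planarity nor bounded degree.

**Theorem 1.** *There are a constant $C$ and a polynomial-time algorithm with the following behavior. The input is a 3-SAT formula $\varphi$ with $m$ clauses, a map $G$, and a model of the $r\times r$ grid as an induced minor of $G$, where $r\ge Cm$. The output is a task on $G$ for which the following are equivalent:*

1. *$\varphi$ is satisfiable;*
2. *some plan has makespan one;*
3. *some plan has maximum distance one.*

### A. Encoding a formula in one time step: a sketch

If each robot moves at most once, a vertex that is neither a start nor a goal cannot be used. We can therefore switch off most of the map by leaving it empty.

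In the remaining part, each color must match its starts to nearby goals. The two matchings interact only through the ban on swaps. This resembles Frieze's NP-hard problem of finding two disjoint perfect matchings [15]. Our instances, however, must be planar and subcubic, with edges stretched to lengths that we do not control.

The basic device is a corridor in which the colors alternate:

```
start:  ...  R - B - R - B - R - B  ...
goal:   ...  B - R - B - R - B - R  ...
```

All its robots must step left, or all must step right. Whatever its length, the corridor forces a red choice and a blue choice to agree. It also lets a red route cross a blue route using only vertices of degree three: the routes merge, share the corridor, and split. We show that such crossings suffice to express 3-SAT.

### B. Encoding a formula in one time step: the details

A *diagram* $\mathcal D$ consists of a red and a blue plane bipartite multigraph, with all degrees two or three. In each, the two vertex classes have equal size and are called *sources* and *sinks*. Edges are directed from source to sink. The two drawings meet only in finitely many proper crossings of a red edge with a blue edge.

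A *solution* of $\mathcal D$ chooses a perfect matching in each color such that, of any two crossing edges, both or neither are chosen.

The *skeleton* $K$ of $\mathcal D$ is obtained by replacing each crossing with an edge $\alpha\beta$. Both crossing edges enter at $\alpha$ and leave at $\beta$. This preserves planarity, because the two incoming half-edges are consecutive around the crossing. The edges $\alpha\beta$ are *shared*, and every other edge of $K$ is *private* to one color. Thus $K$ is a loopless plane multigraph with all degrees two or three.

We say that a multigraph *fits in* a grid if one of its subdivisions is a subgraph of that grid.

**Lemma 1.** *From a formula $\varphi$ with $m$ clauses, one can compute in polynomial time a diagram that has a solution if and only if $\varphi$ is satisfiable, and fit its skeleton in a grid of side $O(m)$.*

*Proof.* Using the usual cycles of implications, we may assume that each variable occurs at most three times. The formula still has size $O(m)$. Draw its incidence graph, with crossings, on a grid of side $O(m)$, giving each vertex three columns and each edge its own row. Replace each crossing by Lichtenstein's constant-size planar crossover [19]. This gives an equisatisfiable planar formula. Repeat literals so that each clause has exactly three. We use three gadgets.

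*Link.* Suppose two red edges $e,f$ are joined by a curve that avoids the rest of the drawing. In a thin neighborhood of the curve, draw two blue vertices joined by three parallel edges. One outer edge reaches just across $e$ and returns, and the other does the same at $f$. The middle edge crosses nothing. Exactly one of the three blue edges must be chosen. So the link imposes precisely the condition that $e$ and $f$ are not both chosen.

*Variable.* A variable $x$ with $j$ occurrences becomes a red cycle of length $2j$, with edges labeled alternately $x$ and $\neg x$. Each occurrence owns two consecutive edges, in the cyclic order of the planar drawing. The cycle has two perfect matchings. We regard the literal on the chosen edges as *false*.

*Clause.* A clause becomes a red four-cycle $u_1u_2u_3u_4$ in which $u_1u_2$ and $u_3u_4$ are doubled. Call the outer copies $p_1,p_2$ and the inner copies $q_1,q_2$, and let $p_3=u_4u_1$. Link $q_1$ to $q_2$ through the inner face (shown as `::`).

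```
           p1
        .------.
      u1 ------ u2
       |   q1   |
    p3 |   ::   |
       |   q2   |
      u4 ------ u3
        '------'
           p2
```

The link excludes $\{q_1,q_2\}$. The remaining perfect matchings are
$$\{p_1,q_2\},\qquad \{q_1,p_2\},\qquad \{p_3,u_2u_3\},\qquad \{p_1,p_2\}.$$
So at least one $p_i$ is chosen, and each $p_i$ can be the only one.

Along the corresponding edge of the incidence graph, link $p_i$ to the variable edge that is owned by this occurrence and labeled with the $i$th literal of the clause. Then $p_i$ may be chosen exactly when that literal is true. Hence the diagram has a solution if and only if $\varphi$ is satisfiable.

Each unit square of the original grid now contains a bounded number of vertices and edge pieces of the skeleton. There are only finitely many such local pictures up to isotopy. After the grid is refined by a constant factor, all of them can be drawn along grid lines. ∎

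Next we find the skeleton inside the given map. In what follows, $K$ may be any loopless multigraph with all degrees two or three.

A *copy* of $K$ is a subgraph $H$ of $G$ that is a subdivision of $K$. The images of the vertices of $K$ are its *nodes*, and the images of the edges are its *corridors*. A *chord* is an edge of $G$ that has both ends in $H$ but is not an edge of $H$. The copy is *clean* if:

- every corridor has at least six edges, and
- every chord joins two non-nodes that have a common neighbor in $H$.

The next proof uses the standard fact that a minimal connector of three vertices branches at a vertex or at a triangle; compare [20].

**Lemma 2.** *If $K$ fits in the grid of side $g$, and $G$ has the grid of side $8g$ as an induced minor, then $G$ contains a clean copy of $K$. Given the fit and the model, the copy can be found in polynomial time.*

*Proof.* Scaling the drawing by eight gives an induced subgraph of the larger grid. It is a subdivision of $K$ with at least seven internal vertices on each edge. Restrict the model to this subgraph.

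For each edge $e=uv$ of $K$, take a shortest path from $B_u$ to $B_v$ through the sets that represent the interior of $e$. Its interior $Q_e$ is an induced path with at least seven vertices. Only the first vertex of $Q_e$ has a neighbor in $B_u$, and only the last has a neighbor in $B_v$. No edge joins $Q_e$ to another $Q_f$, or to the set of any other vertex of $K$.

For $v\in V(K)$, call the ends at $v$ of the incident paths $Q_e$ its *terminals*. Let $F_v$ be a minimal connected induced subgraph that contains the terminals and otherwise uses only vertices of $B_v$. If there are two terminals, $F_v$ is an induced path between them, and any of its vertices can serve as the node.

Suppose there are three terminals $x_1,x_2,x_3$. Let $P$ be a shortest $x_1$–$x_2$ path in $F_v$. If $x_3\in P$, then $F_v=P$, and we take $x_3$ as the node.

Otherwise, let $Q$ be a shortest path in $F_v$ from $x_3$ to a vertex $q\notin P$ with a neighbor on $P$. By minimality, $V(F_v)=V(P)\cup V(Q)$. If $q$ had two nonconsecutive neighbors on $P$, the vertices between them could be deleted. So $q$ has either one neighbor $y$ on $P$ or two consecutive neighbors $y,y'$. Take $y$ as the node, and in the second case leave out the edge $qy'$.

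The union of these pieces and the paths $Q_e$ is a copy of $K$. Each corridor contains some $Q_e$. The only chords are the edges $qy'$, whose ends are non-nodes with common neighbor $y$. ∎

**The task.** Let $H$ be a clean copy of the skeleton of $\mathcal D$. Its corridors are shared or private, as in the skeleton. Nodes that come from vertices of $\mathcal D$ are called *junctions*. Each edge $e$ of $\mathcal D$ becomes a directed path $W_e$ between two junctions, its *route*. Routes of one color are internally disjoint.

Each vertex on a red route receives a red *role*: source, sink or relay. The same is done for blue. The rules are as follows.

1. A junction keeps its role from $\mathcal D$.
2. The vertices of a shared corridor, including its ends, are alternately "red source and blue sink" and "blue source and red sink". The end $\alpha$ is of the first kind.
3. The ends of a private corridor now have roles in its color. Fill its interior so that sources and sinks alternate from end to end. If parity prevents this, first make one internal vertex a *relay*, and skip it in the alternation.

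The positions of the relays will be specified later. In each color, the starts are the sources and relays, and the goals are the sinks and relays. Vertices outside $H$ are neither starts nor goals.

No vertex is a start for both colors, or a goal for both. The non-relay vertices of each route form a sequence
$$s_0,z_0,s_1,z_1,\dots,s_\ell,z_\ell \tag{1}$$
of sources $s_i$ and sinks $z_i$, where $s_0$ and $z_\ell$ are junctions. Hence each color has as many starts as goals.

**Lemma 3.** *If $\mathcal D$ has a solution, the task has a plan of makespan one, wherever the relays are placed.*

*Proof.* On the route of a chosen edge, pair $s_i$ with $z_i$ for $0\le i\le\ell$. On every other route, pair $s_i$ with $z_{i-1}$ for $1\le i\le\ell$. Since the chosen edges form perfect matchings, every source and every sink is paired exactly once.

Move the robot on each source to its paired sink. If a relay lies between them, move that robot to the relay instead, and move the relay's robot to the sink. All other robots wait. After this step, every goal holds exactly one robot, of the right color.

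All moves on chosen routes go forward, and all moves on other routes go backward. Two routes that share a corridor traverse it in the same direction, and are both chosen or both unchosen. So there is no head-on collision. ∎

For the converse, a *local pairing* of a color is a bijection $\mu$ from its sources to its sinks such that each pair $\{s,\mu(s)\}$ is an edge of $H$ or lies in one private corridor of that color. Two local pairings *clash* if $\mu_{\rm red}(u)=v$ and $\mu_{\rm blue}(v)=u$ for some edge $\{u,v\}$ of a shared corridor.

**Lemma 4.** *If there are red and blue local pairings that do not clash, then $\mathcal D$ has a solution.*

*Proof.* Each pair lies in an edge or a private corridor of some route of its color. Assign the pair to one such route. Choose the edge $e$ of $\mathcal D$ if the pair containing the first vertex of $W_e$ is assigned to $W_e$.

In the color of $e$, every pair that contains an internal vertex of $W_e$ is assigned to $W_e$. By (1), the interior has equally many sources and sinks. So $e$ is chosen if and only if the pair containing the last vertex of $W_e$ is assigned to $W_e$. The chosen edges therefore form a perfect matching in each color.

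Let $uv$ be an edge of a shared corridor on $W_e$, with $u$ before $v$. Among the pairs assigned to $W_e$, only $\{u,v\}$ can have a vertex on each side of this edge. Count the vertices of these pairs from the beginning of $W_e$ up to $u$, using (1).

- If $e$ is chosen and $u$ is a source, there is one surplus source. So $\mu(u)=v$.
- If $e$ is unchosen and $u$ is a sink, there is one surplus sink. So $\mu(v)=u$.

Suppose a chosen edge $e$ crosses an unchosen edge $f$. In their shared corridor, take an edge $uv$ whose first vertex $u$ is a source in the color of $e$. Then $u$ is a sink in the color of $f$, and the two cases above give a clash. So crossing edges are both chosen or both unchosen. ∎

**Proof of Theorem 1.** Apply Lemmas 1 and 2 and build the task. Place each relay at distance at least three, along its corridor, from both ends. Statement 1 implies statement 2 by Lemma 3, and statement 2 implies statement 3.

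Now take a plan in which each robot moves at most once, and fix a color. Every move of this color joins two vertices with roles in this color. Since $H$ is clean, these vertices are within distance two in $H$.

The robot on a source $s$ must move. If it moves to a sink, let $\mu(s)$ be that sink. If it moves to a relay, the relay's robot must also move. That robot moves to a sink, because distinct relays are at distance at least six in $H$. Let $\mu(s)$ be this sink. The function $\mu$ is injective, and hence bijective.

We check that $\mu$ is local. If a relay is involved, both $s$ and $\mu(s)$ are within distance two of it in $H$. They therefore lie in the interior of its corridor.

Suppose instead that the robot moves directly to a sink along a chord. The ends of the chord are non-nodes, so their edges to their common neighbor $y$ lie on routes of this color. Thus $y$ is next to both a source and a sink on such routes. By (1), $y$ is a relay, and again the pair lies in the interior of a private corridor.

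In the only remaining case, the robot moves directly to a sink along an edge of $H$. So $\mu$ is local. Moreover, pairs in shared corridors arise only in this last case, so a clash would contradict (No swap). By Lemmas 4 and 1, $\varphi$ is satisfiable. ∎

**Remark.** If head-on collisions were allowed, or if every edge were one-way, the one-step problem would split into two independent bipartite matching problems. The hardness in Theorem 1 is thus due entirely to opposing traffic, the cause suggested in [1].

## IV. Intractability of the Min-Sum Formulations

Sum objectives raise two further difficulties. First, the number of relay robots that move may depend on the solution, so there may be no single cost threshold. Second, a robot may now cut through the empty part of the map. Two properties of a clean copy $H$ remove these difficulties.

- $H$ is *even* if every corridor has even length.
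- $H$ is *shielded* if, for each node $v$, every other vertex of $H$ within distance two of $v$ in $G$ is internal to a corridor incident with $v$.

We first show that these properties suffice. The proof uses the standard potential lower bound for transportation, as does [10].

**Lemma 5.** *Given a clean, even, shielded copy $H$ of the skeleton of $\mathcal D$, one can compute in polynomial time a task and an integer $k$ for which the following are equivalent: $\mathcal D$ has a solution; some plan has total time at most $k$; some plan has total distance at most $k$.*

*Proof.* The graph $H$ is bipartite, with all nodes in one class. Call this class *even* and the other *odd*. Each chord joins two vertices of the same class.

Use the task of Section III. Both ends of every shared corridor are red sources and blue sinks. So a red private corridor needs a relay exactly when it ends at a sink junction. A blue private corridor needs one exactly when it begins at a source junction. Place each relay next to that junction.

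All red sources are then even. All red relays, and all red sinks other than junctions, are odd. The same holds for blue with sources and sinks exchanged. Define potentials on all of $V$ by
$$
\lambda_{\rm red}(v)=\begin{cases}0&v\text{ is a red source},\\2&v\text{ is a red sink junction},\\1&\text{otherwise},\end{cases}
\qquad
\lambda_{\rm blue}(v)=\begin{cases}0&v\text{ is a blue source junction},\\2&v\text{ is a blue sink},\\1&\text{otherwise}.\end{cases}
$$
No chord meets a node, and the neighbors in $H$ of the junctions named here are relays. Hence each potential changes by at most one along any edge of $G$. Put
$$k=\sum_{c\in\{\rm red,blue\}}\Big(\sum_{v\in T_c}\lambda_c(v)-\sum_{v\in S_c}\lambda_c(v)\Big).$$
Every plan has total distance at least $k$. Equality holds exactly when every move raises the potential of the moving robot by one.

Every move in the plan of Lemma 3 does so. That plan takes one step, so its total time is also $k$. Furthermore, total time at most $k$ always implies total distance at most $k$.

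Now suppose a plan has total distance at most $k$, so that every move raises the potential. A red robot that starts on a relay either never moves or moves once, to the adjacent sink junction. A red robot that starts on a source $s$ has three options.

1. It moves once, to a sink that is not a junction. This move joins an even vertex to an odd one, so it uses an edge of $H$. Let $\mu(s)$ be that sink.
2. It moves once, to a relay, again along an edge of $H$. The relay's robot must then move to the adjacent sink junction. Let $\mu(s)$ be that junction.
3. It moves twice, to a sink junction, which we call $\mu(s)$. Since $H$ is shielded, $s$ lies on a corridor incident with this junction. That corridor is red and private.

This defines a local pairing. Pairs in shared corridors arise only from the first option. Reversing time and using the potential $2-\lambda_{\rm blue}$ gives the same conclusions for blue. A clash would contradict (No swap), so Lemma 4 gives a solution of $\mathcal D$. ∎

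It remains to find such a copy. Thomassen [21] showed that large walls contain subdivisions whose path lengths are divisible by a given number. We need polynomial bounds as well as shielding, so we give a direct argument.

**Walls.** Form $\Gamma_R$ from the $R\times R$ grid by splitting each point $p$ into an edge $a_pb_p$. The vertex $a_p$ keeps the west and north edges, and $b_p$ keeps the east and south edges. Delete the two corner vertices of degree one. The wall $\Gamma_R$ has all degrees two or three, and it fits in a grid of side $O(R)$.

Suppose $K$ is drawn along grid lines, without crossings and away from the boundary. Suppose also that the edges at each vertex leave west, east and, if there is a third, north. This drawing *lifts* to $\Gamma_R$: take the same grid edges, and add $a_pb_p$ whenever both of its ends are used. The lift is a subdivision of $K$, with the node $a_p$ for a vertex drawn at $p$.

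Inside a copy of $\Gamma_R$ in $G$, the lift determines a *subcopy* of $K$. A subcopy is a union of whole corridors of the wall, and its nodes are nodes of the wall. It is therefore clean whenever the wall copy is clean, and shielded whenever the wall copy is shielded.

**Layouts.** Consider a plane drawing of $K$ made of horizontal and vertical pieces. Call its maximal straight pieces *segments*. The drawing is a *layout* if:

1. the edges at each vertex leave west, east and, if there is a third, north;
2. each segment contains at most one vertex of $K$;
3. each edge contains a horizontal segment with no vertex of $K$, on which one interior point is *marked*;
4. no two segments are collinear, the vertices and marks have distinct $x$-coordinates, and none of them shares its $x$-coordinate with a vertical segment that does not contain it.

A layout has *order* $h$ if its vertices, marks and bends use at most $h$ distinct coordinates on each axis. In particular, $K$ then has at most $h$ vertices.

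If $K$ fits in a grid of side $g$, it has a layout of order $O(g^2)$. To obtain one, reroute the edges near each vertex, add a small rectangular bump to each edge, and perturb the coordinates.

Any order-preserving change of coordinates turns a layout into a layout. Divide the rows and the columns of a grid of side $(h+2)L$ into *bands* $0,\dots,h+1$ of $L$ lines each. A *placement* sends the $i$th coordinate on each axis to any line of band $i$. A row band and a column band intersect in a *block*. No two vertices or marks share a coordinate, so each can be put independently at any point of its own block.

**Lemma 6.** *Let $G$ be planar, or have maximum degree at most $\Delta$. Put $d=21$ in the first case and $d=\Delta^2+1$ in the second. Let $K$ have a layout of order $h$, and let $L=2dh+1$. Then every clean copy of $\Gamma_{(h+2)L}$ in $G$ contains a shielded subcopy of $K$, which can be found in polynomial time.*

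*Proof.* Give each vertex of the wall copy a *position*. This is the grid point $p$ if the vertex lies on the corridor $a_pb_p$, ends included. Otherwise it is the grid edge whose corridor contains the vertex.

Let $p$ lie outside bands $0$ and $h+1$. We claim that the wall vertices within distance two of $a_p$ in $G$ have at most $d$ positions. For bounded degree, this follows by counting vertices.

For planar $G$, consider the closed square of side two centered at $p$. It contains nine grid points and twelve grid edges. Let $Z$ be the cycle of the wall copy that lifts its boundary. The part of the wall inside the square joins the west and east sides of $Z$ through $a_p$. The part with positions outside the square is connected, and joins the north and south sides of $Z$. These attachments alternate around $Z$, so the two parts lie on opposite sides of $Z$ in any plane embedding of $G$.

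Every path from $a_p$ to the outer part therefore meets $Z$. Since no chord meets a node, $a_p$ has no neighbor on $Z$. Such a path thus has length at least three, which proves the claim.

Now choose a placement at random, with each coordinate uniform and independent in its band. Fix a vertex $v$ of $K$ and condition on its location $p$. Call $v$ *bad* if a segment not containing $v$ covers one of the at most $d$ positions above.

Each position lies on at most two grid lines. Each band receives at most one segment parallel to it. If that segment does not contain $v$, its line is independent of $p$. So $v$ is bad with probability at most $2d/L$. The expected number of bad vertices is at most $2dh/L<1$.

Take a placement with no bad vertex. Every vertex of the subcopy within distance two of $a_p$ then has its position on a segment through $v$. These segments belong to edges incident with $v$, and they contain no other vertex of $K$. So the subcopy is shielded.

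The estimate above is a sum over polynomially many events, each depending on three coordinates. The method of conditional expectations therefore finds a suitable placement in polynomial time. ∎

**Lemma 7.** *Let $K$ have a layout of order $h$, and put $q=h+2$. Every copy of $\Gamma_{q^3}$ contains an even subcopy of $K$, which can be found in polynomial time.*

*Proof.* Call a unit cell of the grid *odd* if its boundary lifts to a cycle of odd length in the wall copy. Use bands of width $q^2$.

First suppose that every block outside bands $0$ and $h+1$ contains an odd cell. Put each mark at the lower left corner of an odd cell of its block. The marked segment then runs along the bottom of that cell, and no other segment enters the block. Replacing the bottom side by the other three sides changes the lift by the cycle of the cell, modulo two. This flips the parity of one corridor and affects no other. So every corridor can be made even.

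Otherwise, some such block has no odd cell. The lifted cells generate the cycle space of the part of the wall over this block, so that part is bipartite. Divide the block into $q\times q$ sub-blocks of side $q$.

If every sub-block contains a point $p$ with $a_p$ in the first class of the bipartition, use a placement within the block that puts all vertices at such points. If not, some sub-block has all its vertices $a_p$ in the second class. In that case place the whole layout in this sub-block, with bands of width one.

In either case the subcopy lies in a bipartite graph and has all its nodes in one class. So it is even. ∎

**Theorem 2.** *There are a constant $C'$ and a polynomial-time algorithm with the following behavior. The input is a 3-SAT formula $\varphi$ with $m$ clauses, a map $G$, and a model of the $r\times r$ grid as an induced minor of $G$. Either $G$ is planar and $r\ge C'm^{24}$, or $G$ has maximum degree at most $\Delta$ and $r\ge C'\Delta^2m^{24}$. The output is a task on $G$ and an integer $k$ for which the following are equivalent:*

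1. *$\varphi$ is satisfiable;*
2. *some plan has total time at most $k$;*
3. *some plan has total distance at most $k$.*

*Proof.* The skeleton $K$ from Lemma 1 has a layout of order $h_1=O(m^2)$. Put $R_1=(h_1+2)^3=O(m^6)$. The wall $\Gamma_{R_1}$ has a layout of order $h_2=O(m^{12})$. Put $R_2=(h_2+2)(2dh_2+1)=O(dm^{24})$, with $d$ as in Lemma 6.

Lemma 2 gives a clean copy of $\Gamma_{R_2}$ in $G$. Within it, Lemma 6 gives a clean, shielded copy of $\Gamma_{R_1}$. Within that, Lemma 7 gives a clean, shielded, even copy of $K$. Lemmas 5 and 1 complete the proof. ∎

## V. Conclusion and Discussion

We now apply these reductions to environment design. A *wide family* is a sequence of maps $G_1,G_2,\dots$ with $\mathrm{tw}(G_n)\ge n$ and with size bounded by a polynomial in $n$. It is *explicit* if $G_n$ can be generated in time polynomial in $n$. A *tailored planner* is a polynomial-time algorithm that may consult polynomially many bits of advice about the map. The advice may take arbitrarily long to compute.

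**Theorem 3.** *Fix any wide family whose maps are all planar or have bounded degree. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$:*

1. *no tailored planner solves the two-group decision problem on this family, for any of the four objectives;*
2. *for neither makespan nor maximum distance does a tailored planner return, on every solvable two-group task, a plan of cost less than twice the optimum.*

*If the family is planar and explicit, all these problems are NP-hard in the usual sense.*

*Proof.* Consider formulas with $m$ clauses. By Fact 1 or Fact 2, there is an $n=m^{O(1)}$ for which $G_n$ has the induced grid minor required by Theorems 1 and 2. Take as advice the map $G_n$, the grid model and the planner's own advice. A planner as in the first statement then decides 3-SAT.

A planner as in the second statement returns a plan of cost one exactly when the task of Theorem 1 has one. We can run it for its allotted time and check its output, so it also decides 3-SAT.

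For an explicit planar family, the map and the model can be computed in polynomial time, by Fact 1. The reductions then need no advice. ∎

For the one-step problem on planar maps, the dependence on treewidth can be determined up to a constant factor in the exponent.

**Theorem 4.** *Whether a two-group task has a plan of makespan at most one can be decided in time $2^{O(\mathrm{tw}(G))}N^{O(1)}$ on every map. Under the Exponential Time Hypothesis, it cannot be decided in time $2^{o(n)}$ on any explicit planar wide family. The bounds match when $\mathrm{tw}(G_n)=\Theta(n)$.*

*Proof.* A one-step plan is a selection of edges, each given one direction and leading from a start to a goal of the same color. A vertex that is a start and a goal of the same color has in-degree and out-degree both zero or both one. Every other vertex has out-degree one if it is a start, and zero otherwise. Likewise, it has in-degree one if it is a goal, and zero otherwise.

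Dynamic programming over a tree decomposition checks these conditions by storing two bits per bag vertex. A decomposition of width $O(\mathrm{tw}(G))$ can be found within the stated time [17].

For the lower bound, Fact 1 and Theorem 1 encode a formula with $m$ clauses on $G_n$ with $n=O(m)$. The hypothesis excludes time $2^{o(m)}$ for 3-SAT [22]. ∎

A designer can avoid large treewidth only by giving up throughput. Let $\tau(G)$ be the largest optimal makespan of a task on $G$ with a single group of robots.

**Corollary 1.** *Let the maps $G_n$ be all planar or of bounded degree, with $N_n$ vertices, where $N_n\ge n$ is polynomially bounded. If $\tau(G_n)=O(N_n^{1-\varepsilon})$ for some fixed $0<\varepsilon\le1$, then the conclusions of Theorem 3 hold for these maps.*

*Proof.* Every graph has a set $X$ of at most $\mathrm{tw}(G)+1$ vertices that separates the remaining vertices into sets $A$ and $B$, each of size at most $2N/3$ [17]. Place $\lceil N/3\rceil$ starts in $A\cup X$ and as many goals in $B\cup X$. In an optimal plan, every robot occupies a vertex of $X$ at one of the times $0,\dots,\tau(G)$. Hence
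$$(\tau(G)+1)(\mathrm{tw}(G)+1)\ge N/3.$$
So $\mathrm{tw}(G_n)=\Omega(n^\varepsilon)$, and a polynomially indexed subsequence is a wide family. ∎

The two-group intractability found in [1] is therefore not an artifact of a badly chosen map. It is present in every planar or bounded-degree design that improves on a single corridor's rearrangement time by a polynomial factor.

The results have limits. Some sparsity assumption is necessary. On a complete graph, a task is determined up to symmetry by nine counts, so a tailored planner can store every optimum in a table. The ratio 2 in Theorem 3 cannot be replaced by an unbounded function, since obstacle-free grids admit constant-factor makespan approximation [4]. Environment design can thus still help with approximate planning. Finally, our theorems do not cover one-way roads or individually labeled robots. We leave open whether those settings are also hard on every wide planar or bounded-degree family, and whether 2 is the best ratio that holds for all such families.
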